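\documentclass[11pt,reqno]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Equilibrium for mean-variance regular-singular control beyond linearly growing perturbations: A square-root threshold}
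\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize time-consistent equilibria of regular-singular control problems under the mean-variance criterion, for scalar dynamics with Lipschitz coefficients. The known verification theorem requires classical solutions, and it tests only deviations whose singular part grows at most linearly in their duration $h$. We allow growth $h^\alpha$ for any $\alpha\in[0,1]$, where $\alpha=0$ means no restriction. The laws considered have a continuous value function and an expected terminal state that is locally Lipschitz and $C^1$ in the state. For $\alpha>1/2$, such a law is an equilibrium if and only if its value function solves the extended HJB equation in the viscosity sense. For $\alpha\le1/2$ the equation no longer suffices. We find the missing condition, and prove that it is necessary and sufficient when the value function and the cost are smooth in state and time and a nondegeneracy condition holds. In the reinsurance model of Liang, Luo and Zhang, under conditions producing a falling free boundary, their law is an equilibrium exactly for $\alpha>1/2$, and no law in a class with bounded derivatives is one for $\alpha\le1/2$. A family of rising boundaries, by contrast, withstands all deviations.
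\end{abstract}

\section{Introduction}

A variance does not satisfy the tower property, so a plan that is mean-variance optimal today is usually abandoned tomorrow. Following \citet{Strotz}, one treats the decision maker as a succession of players and looks for a rule from which none of them wishes to deviate. In continuous time a player acts during an interval of length $h$, and the gain from deviating must be $o(h)$ \citep{EL}. \citet{BC} solved the portfolio problem in this spirit through the law of total variance. \citet{BKM} showed that an extended Hamilton--Jacobi--Bellman (HJB) system is sufficient for equilibrium, and \citet{Lin} showed that it is necessary for smooth equilibria. \citet{HZ} and \citet{HJ} examined how the answer depends on the way deviations are tested.

For a singular control one must also decide how much a player may do within time $h$. \citet{LLY} allow an initial jump followed by an increase of at most $Mh$. Restrictions of this kind have become standard; see \citet{LL}, \citet{DGLL} and \citet{CGLL}. \citet{LLZ}, referred to below as LLZ, treat mixed regular-singular control under the mean-variance criterion. They prove a verification theorem (their Theorem 3.1) and a converse (their Theorem 4.1). Both results use the linear restriction, and both assume that the value function $V$ and the expected terminal state $g$ are of class $C^{2,1,1}$. The later verification theorem of \citet[Theorem 3.1]{JLL}, for non-exponential discounting, also uses the linear restriction and classical solutions.

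Two other lines of work are close to ours. For threshold strategies under non-exponential discounting, \citet{BLR} give necessary and sufficient variational inequalities; their criterion has no variance term. For mean-variance stopping, \citet{CL} and \citet{DZ} find extra conditions at the stopping boundary, caused by a kink of the auxiliary function in the state. The obstacle condition of the latter paper also contains the square of the change in that function.

The linear restriction is not a constraint of the control problem. A reflecting control typically grows like $\sqrt h$ and violates it. It also removes the deviations that a variance-averse agent would find most attractive. Over time $h$ the noise has size $\sqrt h$, and an intervention of that size, made only after adverse noise, changes the variance at order $h$. We therefore call a law an \emph{equilibrium of order $\alpha$} if it withstands deviations growing at most like $h^\alpha$. Order $1$ is the notion of LLZ, and order $0$ allows all deviations. We assume Lipschitz coefficients, continuity of $V$, local Lipschitz continuity of $g$ and continuity of $g_x$. Our contributions are as follows.

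First, for every $\alpha>1/2$, a law is an equilibrium of order $\alpha$ if and only if $V$ is a viscosity solution of the extended HJB equation with its terminal condition (Theorems~\ref{thm:suff} and~\ref{thm:nec}). No derivative of $V$, no second derivative of $g$ and no integrability condition on derivatives is needed. Unlike the theorems of LLZ, this applies directly to their reinsurance solution, in which $g_y$ jumps.

Second, we find what must be added for $\alpha\le1/2$. Let $\Gamma(r)$ be the loss from an immediate intervention of size $r$, and let $\Delta(r)$ be the resulting change in $g$. If $V$ and the cost are $C^{2,1}$ in state and time and a nondegeneracy condition holds, a law is an equilibrium of order $\alpha$ if and only if the HJB conditions hold and
\[
\Delta(r)^2=o\big(\Gamma(r)+r^{1/\alpha}\big)\quad\text{as }r\downarrow0,\text{ wherever }g_x\ne0 .
\]
The term $r^{1/\alpha}$ is absent for $\alpha=0$. We also show that the classical solutions in the theorem of LLZ are equilibria of order $1/2$, and that this exponent is optimal (Corollary~\ref{cor:classical} and Proposition~\ref{prop:sharp}).

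Finally, we return to the reinsurance model of LLZ. When the free boundary falls over time (Assumption~\ref{as:fall}), their law is not an equilibrium of order $1/2$. Neither is any other law in a class with bounded derivatives, even one that depends on the state (Theorem~\ref{thm:none}). For a family of rising boundaries (Assumption~\ref{as:rise}) we obtain equilibria of order $0$. We do not address existence for general coefficients, or laws for which $g$ has a kink in the state.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:suff} and~\ref{sec:nec} prove sufficiency and necessity, and Section~\ref{sec:re} treats reinsurance. One auxiliary lemma is proved in the appendix.

\section{Model}\label{sec:model}
\subsection{Problem setting}

Let $B$ be a Brownian motion and $U\subset\R$ a compact set. Put $\Qc=\R\times[0,T]\times[0,m]$ and $\Qc_T=\Qc\cap\{t<T\}$. We write $q=(x,t,y)$, and $q^r=(x-r,t,y+r)$ for $0\le r\le m-y$.

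A \emph{control pair} at $q$ consists of a progressively measurable $U$-valued process $\pi$ and an adapted nondecreasing c\`adl\`ag process $\xi\le m$ with $\xi_{t-}=y$. We express the conditioning on $q$ by using the augmented filtration of $(B_s-B_t)_{s\ge t}$, so the initial jump is deterministic. The state satisfies
\[
\dd X_s=\mu(X_s,s,\xi_s,\pi_s)\dd s+\sigma(X_s,s,\xi_s,\pi_s)\dd B_s-\dd\xi_s,\qquad X_{t-}=x .
\]
Given $\gamma,\theta,\rho>0$ and a unit cost $c$, set $\ell(q)=\theta e^{\rho(T-t)}c(q)$. The objective, to be minimized, is
\[
J(q;\pi,\xi)=\E X_T+\gamma\Var X_T+\E\int_{[t,T]}\ell\circ\dd\xi .
\]
As in LLZ, a jump is charged by integrating $\ell$ along it. To write this out, note that $Z=X+\xi$ is continuous and starts at $z=x+y$. Denote the point $(z'-a,s,a)$ by $[z',s,a]$, so that $q^r=[z,t,y+r]$. If $\tau(a)=\inf\{s\ge t:\xi_s\ge a\}$, then
\begin{equation}\label{eq:cost}
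\int_{[t,s]}\ell\circ\dd\xi=\int_y^{\xi_s}\ell[Z_{\tau(a)},\tau(a),a]\dd a .
\end{equation}

The following assumption, that of Proposition 2.1 in LLZ, is in force throughout. It replaces the integrability hypotheses of their Theorems 3.1 and 4.1.

\begin{assumption}\label{as:coef}
The functions $\mu,\sigma,c$ are continuous, $\mu$ and $\sigma$ are Lipschitz in $x$ uniformly in the other variables, and $|c|\le K(1+x^2)$ for some $K$.
\end{assumption}

\subsection{Admissible Control Laws}

In LLZ, a law consists of a feedback function $\Pi$ and a partition of $\Qc$ into waiting and action regions. It generates a control pair at each $q$ through a uniquely solvable Skorokhod problem. We use only two properties of this construction.
\begin{itemize}
\item[(L1)] The generated pair depends measurably on $q$. For $s\ge t$, it agrees on $[s,T]$ with the pair generated at $(X_{s-},s,\xi_{s-})$.
\item[(L2)] If the pair generated at $q$ begins with a jump $r_0$, then every $q^r$ with $0\le r\le r_0$ generates the same processes on $[t,T]$.
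\end{itemize}
Measurability is implicit in the definition of a perturbed control, and the rest follows from uniqueness. We call any assignment of control pairs satisfying (L1) and (L2) a \emph{law}. For the pair generated at $q$, set
\[
V(q)=J(q;\pi,\xi),\qquad g(q)=\E X_T .
\]
Standard moment bounds give $|V|+g^2\le C(1+x^2)$. All laws in our general results satisfy the next assumption.

\begin{assumption}\label{as:law}
On $\Qc_T$, $V$ is continuous, $g$ is locally Lipschitz, and $g_x$ exists and is continuous.
\end{assumption}

The effects of an immediate intervention of size $r$ are
\[
\Gamma_q(r)=V(q^r)+\int_0^r\ell(q^a)\dd a-V(q),\qquad \Delta_q(r)=g(q^r)-g(q).
\]
By (L2),
\begin{equation}\label{eq:jump}
\Gamma_q=\Delta_q=0\ \text{ on }[0,r_0]\quad\text{if the law jumps by $r_0$ at $q$.}
\end{equation}

\subsection{Equilibrium Framework: The Order of an Equilibrium}

Fix a law, a point $q\in\Qc_T$ and a control pair $(u,\eta)$ at $q$. Let $J_h$ be the objective obtained by using $(u,\eta)$ on $[t,t+h)$ and the law afterwards. Put
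\[
Y_h=\eta_{(t+h)-}-\eta_t,\qquad Q_h=[Z_{t+h},t+h,\eta_{(t+h)-}],\qquad C_h=\int_{[t,t+h)}\ell\circ\dd\eta .
\]
The law of total variance gives
\begin{equation}\label{eq:total}
J_h=\E[V(Q_h)+C_h]+\gamma\Var g(Q_h).
\end{equation}

\begin{definition}\label{def:eq}
Let $\alpha\in[0,1]$. The pair $(u,\eta)$ is a perturbation of order $\alpha$ if, for some constant $M$, $Y_h\le Mh^\alpha$ a.s.\ for all small $h$. A law is an equilibrium of order $\alpha$ if:
\begin{itemize}
\item[(1)] $\liminf_{h\downarrow0}(J_h-V(q))/h\ge0$ for every $q\in\Qc_T$ and every perturbation of order $\alpha$ at $q$;
\item[(2)] $V(q)\le J(q;u,\eta)$ for every control pair when $t=T$.
\end{itemize}
\end{definition}

The requirement becomes stronger as $\alpha$ decreases. Order $1$ is Definition 2.3 of LLZ. Since $\eta\le m$, every control pair is a perturbation of order $0$.

\section{Sufficient Conditions}\label{sec:suff}

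Define
\[
\Ac^u\varphi=\varphi_t+\mu(\cdot,u)\varphi_x+\tfrac12\sigma^2(\cdot,u)\varphi_{xx},\qquad f(q,u)=\gamma\sigma^2(q,u)g_x^2(q).
\]
Where the derivatives exist, let $H(q,u)=\Ac^uV(q)+f(q,u)$ and $\Lambda=\ell-V_x+V_y$. The extended HJB equation is
\begin{equation}\label{eq:hjb}
\min\Big\{\min_{u\in U}H(q,u),\ \Lambda(q)\Big\}=0,
\end{equation}
with the second entry omitted at $y=m$. Its two inequalities and its terminal condition make sense without differentiating $V$:
\begin{itemize}
\item[(H1)] $\Gamma_q(r)\ge0$ for all $q\in\Qc_T$ and $0\le r\le m-y$.
\item[(H2)] If $\varphi\in C^{2,1}$ and $V(\cdot,\cdot,y)-\varphi$ has a local maximum at $(x,t)$ with $0<t<T$, then $\Ac^u\varphi(q)+f(q,u)\ge0$ for all $u\in U$.
\item[(H3)] $V(q)=\min_{0\le r\le m-y}\{x-r+\int_0^r\ell(q^a)\dd a\}$ when $t=T$.
\end{itemize}
The new condition, at a point $q\in\Qc_T$, is
\begin{equation}\label{eq:F}
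\Delta_q(r)^2=o\big(\Gamma_q(r)+r^{1/\alpha}\big)\quad\text{as }r\downarrow0, \tag{F$_\alpha$}
\end{equation}
with $r^{1/0}:=0$. That is, for each $\eps>0$ the left side is at most $\eps$ times the bracket for all small $r\in[0,m-y]$. We write $\varphi\in C^{2,1,0}$ if $\varphi,\varphi_t,\varphi_x,\varphi_{xx}$ are continuous on $\Qc_T$, and $\varphi\in C^{2,1,1}$ if $\varphi_y$ is continuous too.

\begin{theorem}[Verification Theorem]\label{thm:suff}
Suppose that Assumptions~\ref{as:coef} and~\ref{as:law} and (H1)--(H3) hold.
\begin{itemize}
\item[(1)] The law is an equilibrium of every order $\alpha>1/2$.
\item[(2)] Let $\alpha\in[0,1/2]$ and $V,c\in C^{2,1,0}$. If \eqref{eq:F} holds at every $q\in\Qc_T$ with $g_x(q)\ne0$, then the law is an equilibrium of order $\alpha$.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas. In them, $q\in\Qc_T$ and $(u,\eta)$ is a fixed control pair \emph{without initial jump}, so that $Y_h\to0$ a.s.

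For all $p\ge2$ we have $\E\sup_{s\le t+h}|Z_s-z|^p=O(h^{p/2})$. Hence the complement of
\[
\Omega_h^\delta=\Big\{\sup_{s\le t+h}|Z_s-z|\le\delta\Big\}
\]
has probability $O(h^n)$ for every $n$. Random variables bounded in $L^2$ therefore contribute $o(h)$ to expectations off $\Omega^\delta_h$. We use this localization freely. By continuity of the coefficients and dominated convergence, $\zeta_h=Z_{t+h}-z$ satisfies
\begin{equation}\label{eq:zeta}
\E\zeta_h=\E\int_t^{t+h}\mu(q,u_s)\dd s+o(h),\qquad \E\Big|\zeta_h-\int_t^{t+h}\sigma(q,u_s)\dd B_s\Big|^2=o(h).
\end{equation}
Consequently, if $\varphi(\cdot,\cdot,y)$ has polynomial growth and a Taylor expansion at $(x,t)$ with remainder $o(|x'-x|^2+|t'-t|)$, then
\begin{equation}\label{eq:taylor}
\E\varphi[Z_{t+h},t+h,y]-\varphi(q)=\E\int_t^{t+h}\Ac^{u_s}\varphi(q)\dd s+o(h).
\end{equation}
Set $\kappa=\max_{u\in U}|\sigma(q,u)g_x(q)|$ and
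\[
N_h=g_x(q)\int_t^{t+h}\sigma(q,u_s)\dd B_s,\qquad R_h=\E\Big[V(Q_h)+C_h+\int_t^{t+h}f(q,u_s)\dd s\Big]-V(q).
\]
Then \eqref{eq:total} becomes
\begin{equation}\label{eq:split}
J_h-V(q)=R_h+\gamma\big(\Var g(Q_h)-\E N_h^2\big).
\end{equation}
The first term is a loss of the time-consistent kind. The second measures how far the deviation hedges the noise.

\begin{lemma}\label{lem:var}
(a) For every $\delta>0$,
\[
J_h-V(q)\ge R_h-2\gamma\kappa\big(h\,\E[\Delta_q(Y_h)^2;\,Y_h\le\delta]\big)^{1/2}-o(h).
\]
(b) $J_h-V(q)\le R_h+2\gamma\E[N_h\Delta_q(Y_h)]+2\gamma\E[\Delta_q(Y_h)^2]+o(h)$.

\smallskip\noindent
(c) If $(u,\eta)$ is the pair generated by the law, then $R_h\le o(h)$.
\end{lemma}

\begin{proof}
On $\Omega_h^1$, Assumption~\ref{as:law} gives $g(Q_h)-g(q^{Y_h})=(g_x(q)+\eps_h)\zeta_h+O(h)$, where $\eps_h$ is bounded and tends to $0$ a.s. By \eqref{eq:zeta},
\[
g(Q_h)=g(q)+N_h+\Delta_q(Y_h)+e_h,\qquad \E e_h^2=o(h).
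\]
Bounding the variance by $\E(N_h+\Delta_q(Y_h)+e_h)^2$ in \eqref{eq:split} proves (b).

For (a), let $G=\{Y_h\le\delta\}$ and consider the seminorm $\|W\|_*=\min_{a\in\R}\|(W-a)\one_G\|_{L^2}$. It satisfies $\|W\|_*^2\le\min\{\Var W,\E[W^2;G]\}$. Since $\Pb(G)\to1$, $\E N_h=0$ and $\E N_h^4=O(h^2)$,
\[
\|N_h\|_*^2=\E[N_h^2;G]-\frac{(\E[N_h;G^c])^2}{\Pb(G)}=\E N_h^2-o(h).
\]
The triangle inequality yields
\[
\Var g(Q_h)\ge\|N_h\|_*^2-2\|N_h\|_*\big(\|\Delta_q(Y_h)\|_*+\|e_h\|_*\big).
\]
As $\|N_h\|_*\le\kappa\sqrt h$, (a) follows.

For (c), by (L1) the process $M_s=g[Z_s,s,\eta_{s-}]$ is a square-integrable martingale. Take a partition $(s_i)$ of $[t,t+h]$ and write $M_{s_{i+1}}-M_{s_i}=a_i+b_i$, where
\[
a_i=g[Z_{s_{i+1}},s_i,\eta_{s_i-}]-g[Z_{s_i},s_i,\eta_{s_i-}].
\]
On each path, $\sum|b_i|$ is bounded independently of the partition, because $g$ is locally Lipschitz and $\eta$ is monotone. As the mesh tends to $0$, $\max|a_i|\to0$. By continuity of $g_x$, $\sum a_i^2$ converges in probability to $S_h=\int_t^{t+h}(\sigma g_x)^2(X_s,s,\eta_s,u_s)\dd s$. Now
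\[
\sum(a_i+b_i)^2\ge\sum a_i^2-2\max|a_i|\sum|b_i|,
\]
and the left side has expectation $\Var g(Q_h)$. Fatou's lemma gives
\[
\Var g(Q_h)\ge\E[S_h;\Omega^1_h]=\E N_h^2+o(h).
\]
Since $J_h=V(q)$ by (L1), (c) follows from \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:visc}
Under (H1) and (H2), $R_h\ge-o(h)$. If moreover $V_x$ and $V_y$ exist and are continuous on $\Qc_T$, then
\begin{equation}\label{eq:strict}
R_h\ge\E\int_{[t,t+h)}(\Lambda\wedge1)\circ\dd\eta-o(h).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The next lemma reduces the loss from any pattern of interventions to the single function $\Gamma_q$. Its last step is the inequality of \citet{Gl} for nonnegative functions.

\begin{lemma}\label{lem:smooth}
If (H1) holds and $V,c\in C^{2,1,0}$, then
\[
\tfrac12\E\Gamma_q(Y_h)-o(h)\ \le\ R_h-\E\int_t^{t+h}H(q,u_s)\dd s\ \le\ \tfrac32\E\Gamma_q(Y_h)+o(h).
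\]
\end{lemma}

\begin{proof}
Restrict time to $[t,\bar t\,]$ with $t<\bar t<T$. Multiply $V[z',s,a]$ and $\ell[z',s,a]$ by a smooth, nonnegative, compactly supported function of $z'$ that equals $1$ near $z$. This preserves (H1), $\Gamma_q$ and $H(q,\cdot)$, and changes $R_h$ by $o(h)$. The derivatives used below are then bounded and uniformly continuous.

Let $L[z',s,a]=\int_y^a\ell[z',s,a']\dd a'$. Its derivatives $L_s,L_{z'},L_{z'z'}$ are $O(a-y)$. It\^o's formula and $Y_h\to0$ thus give $\E C_h=\E L(Q_h)+o(h)$. Put $G(z',s,r)=\Gamma_{[z',s,y]}(r)\ge0$. Then
\[
V(Q_h)+L(Q_h)=V[Z_{t+h},t+h,y]+G(Z_{t+h},t+h,Y_h),
\]
so that, by \eqref{eq:taylor},
\[
R_h=\E\int_t^{t+h}H(q,u_s)\dd s+\E G(z+\zeta_h,t+h,Y_h)+o(h).
\]
The function $\omega(r)=\sup_{z',s}(|G_s|+|G_{z'z'}|)(z',s,r)$ is bounded and tends to $0$ with $r$. For $\zeta\in\R$ and both signs,
\[
0\le G(z\pm2\zeta,t,r)\le\Gamma_q(r)\pm2\zeta G_{z'}(z,t,r)+2\omega(r)\zeta^2 .
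\]
Hence $|\zeta G_{z'}(z,t,r)|\le\frac12\Gamma_q(r)+\omega(r)\zeta^2$, and Taylor's formula gives
\[
|G(z+\zeta,t+h,r)-\Gamma_q(r)|\le\tfrac12\Gamma_q(r)+2\omega(r)(\zeta^2+h).
\]
Finally, $\E[\omega(Y_h)(\zeta_h^2+h)]=o(h)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
\textbf{Step 1. We remove the initial jump.}
Condition (H3) is part (2) of Definition~\ref{def:eq}. If a perturbation at $q$ begins with a jump $r$, then $J_h-V(q)$ equals $\Gamma_q(r)$ plus the corresponding difference at $q^r$. By (H1), it suffices to treat perturbations without initial jump.

\textbf{Step 2. We prove (1).}
Since $g$ is locally Lipschitz, $\Delta_q(Y_h)^2\le Ch^{2\alpha}=o(h)$. Lemmas~\ref{lem:var}(a) and~\ref{lem:visc} give $J_h-V(q)\ge-o(h)$.

\textbf{Step 3. We prove (2).}
By (H2) and continuity, $H\ge0$. Hence $R_h\ge\frac12\E\Gamma_q(Y_h)-o(h)$ by Lemma~\ref{lem:smooth}. If $g_x(q)=0$, then $\kappa=0$ and Lemma~\ref{lem:var}(a) finishes the proof. Otherwise fix $\eps>0$. By \eqref{eq:F} there is $\delta>0$ such that, for small $h$,
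\[
\E[\Delta_q(Y_h)^2;Y_h\le\delta]\le\eps^2\big(\E\Gamma_q(Y_h)+M'h\big),
\]
where $M'=M^{1/\alpha}$ if $\alpha>0$ and $M'=0$ if $\alpha=0$. Lemma~\ref{lem:var}(a) and $2\sqrt{ab}\le a+b$ give
\[
J_h-V(q)\ge\big(\tfrac12-\gamma\kappa\eps\big)\E\Gamma_q(Y_h)-\gamma\kappa\eps(1+M')h-o(h).
\]
For small $\eps$ the first term is nonnegative. Divide by $h$, let $h\downarrow0$, and then let $\eps\downarrow0$.
\end{proof}

For classical solutions the exponent $1/2$ is attained, with no smoothness of $c$.

\begin{corollary}\label{cor:classical}
Under Assumption~\ref{as:coef}, suppose that $V,g\in C^{2,1,1}$, that (H1)--(H3) hold, and that $g_x=g_y$ on $\{q\in\Qc_T:\Lambda(q)=0,\ y<m\}$. Then the law is an equilibrium of order $1/2$.
\end{corollary}

\begin{proof}
As in Step 1, assume that there is no initial jump and that $Y_h\le M\sqrt h$. If $y=m$ or $\Lambda(q)=0$, then $\Delta_q(Y_h)^2=o(h)$ uniformly, and Step 2 applies. If $\Lambda(q)>0$, then \eqref{eq:strict} and localization give $R_h\ge\eps\E Y_h-o(h)$ for some $\eps>0$. Also $\E\Delta_q(Y_h)^2\le C\sqrt h\,\E Y_h$. So the square-root term in Lemma~\ref{lem:var}(a) is at most $\eps\E Y_h+O(h^{3/2})$.
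\end{proof}

\begin{remark}
Steps 1 and 2 in the proof of Theorem 3.1 of LLZ use It\^o's formula to identify a classical solution of their system with the functions $V,g$ of its law. Under Assumption~\ref{as:coef}, Corollary~\ref{cor:classical} therefore strengthens the conclusion of that theorem from order $1$ to order $1/2$.
\end{remark}

\section{Necessary Conditions}\label{sec:nec}

Hedging requires some noise. When $V\in C^{2,1,0}$, we use the following condition at a point $q$.
\begin{itemize}
\item[(N)] If $\min_uH(q,u)=0$, then some minimizer $u$ has $\sigma(q,u)\ne0$.
\end{itemize}
It holds automatically if $\sigma$ does not vanish.

\begin{theorem}\label{thm:nec}
Under Assumptions~\ref{as:coef} and~\ref{as:law}, let the law be an equilibrium of order $\alpha\in[0,1]$.
\begin{itemize}
\item[(1)] Conditions (H1)--(H3) hold. Moreover, if $\varphi\in C^{2,1,1}$ and $V-\varphi$ has a local minimum at $q\in\Qc_T$, then
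\begin{equation}\label{eq:super}
\min_{u\in U}\{\Ac^u\varphi(q)+f(q,u)\}\le0,\qquad\text{or}\qquad y<m\ \text{ and }\ (\ell-\varphi_x+\varphi_y)(q)\le0 .
\end{equation}
Thus $V$ is a viscosity solution of \eqref{eq:hjb}.
\item[(2)] If $V,c\in C^{2,1,0}$, then \eqref{eq:F} holds at every $q\in\Qc_T$ at which $g_x(q)\ne0$ and (N) holds.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1. We prove (H1)--(H3).}
Condition (H3) restates Definition~\ref{def:eq}(2). For a jump $r$ followed by no intervention, \eqref{eq:total} gives $J_h-V(q)\to\Gamma_q(r)$, which proves (H1). Now take $\varphi$ as in (H2), a constant control $u$ and $\eta\equiv y$. By Lemma~\ref{lem:var}(b), localization and \eqref{eq:taylor},
\[
J_h-V(q)\le R_h+o(h)\le h\big(\Ac^u\varphi(q)+f(q,u)\big)+o(h).
\]
This proves (H2).

\textbf{Step 2. We prove \eqref{eq:super}.}
Suppose that it fails. We may assume that $\varphi(q)=V(q)$ and that $\varphi$ vanishes for large $|x|$. Choose $\eps,\delta>0$ such that $\Ac^u\varphi(q)+f(q,u)\ge\eps$ for all $u$, and such that
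\[
V\ge\varphi\qquad\text{and, if }y<m,\qquad \ell-\varphi_x+\varphi_y\ge\eps
\]
at all $[z',s,a]\in\Qc$ with $|z'-z|$, $s-t$ and $a-y$ in $[0,\delta]$. Then $\Gamma_q(r)\ge\eps r$ for small $r$, so by \eqref{eq:jump} the law does not jump at $q$.

Let $(u,\eta)$ be the pair it generates. Put $\bar\eta=\eta\wedge(y+\delta)$ and $\bar Q_h=[Z_{t+h},t+h,\bar\eta_{(t+h)-}]$. Let $\bar C_h$ be the part of $C_h$ coming from levels $a\le y+\delta$ in \eqref{eq:cost}. It\^o's formula for $\varphi[Z_s,s,\bar\eta_s]$ and localization give
\[
\E\Big[V(\bar Q_h)+\bar C_h+\int_t^{t+h}f(q,u_s)\dd s\Big]-V(q)\ge\eps h+\eps\E[Y_h\wedge\delta]-o(h).
\]
By (H1) at $\bar Q_h$,
\[
V(Q_h)+C_h-V(\bar Q_h)-\bar C_h\ge\int_{\bar\eta_{(t+h)-}}^{\eta_{(t+h)-}}\big(\ell[Z_{\tau(a)},\tau(a),a]-\ell[Z_{t+h},t+h,a]\big)\dd a .
\]
If $\delta'$ and $h$ are small, the right side is at least $-\eps\delta\one_{\{Y_h>\delta\}}$ on $\Omega_h^{\delta'}$, by uniform continuity of $\ell$ on compact sets. Hence $R_h\ge\eps h-o(h)$, contrary to Lemma~\ref{lem:var}(c).

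\textbf{Step 3. We show that where \eqref{eq:F} fails, waiting is free to first order.}
Let $q$ be as in (2) and suppose that \eqref{eq:F} fails. Then there are $K<\infty$ and $r_n\downarrow0$ with
\begin{equation}\label{eq:fail}
d_n:=\Delta_q(r_n)\ne0,\qquad \Gamma_q(r_n)+r_n^{1/\alpha}\le Kd_n^2 .
\end{equation}
By \eqref{eq:jump} the law does not jump at $q$. Applied to its own pair, Lemmas~\ref{lem:var}(c) and~\ref{lem:smooth} give
\begin{equation}\label{eq:argmin}
\E\int_t^{t+h}H(q,u_s)\dd s\le o(h).
\end{equation}
Since $H\ge0$, it follows that $\min_uH(q,u)=0$. By (N) there is $u_*$ with $H(q,u_*)=0$ and $\sigma_*:=\sigma(q,u_*)g_x(q)\ne0$.

\textbf{Step 4. We construct a profitable perturbation.}
Both $\Gamma_q$ and $\Delta_q$ are continuous and vanish at $0$. After passing to a subsequence,
\begin{equation}\label{eq:lac}
\sup_{r\le r_{n+1}}\big(\Gamma_q(r)+\Delta_q(r)^2\big)\le\frac{d_n^2}{2n}.
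\end{equation}
Let $L>0$ be a constant to be chosen, and put $h_n=L^2d_n^2$. Then $h_{n+1}\le h_n/2$. Discard the finitely many $n$ with $t+h_n\ge T$. Define
\[
A_n=\{\sigma_*d_n(B_{t+h_n/2}-B_t)<0\},\qquad u_s\equiv u_*,\qquad \eta_s=y+\sup\{r_n\one_{A_n}:t+h_n/2\le s\},
\]
with $\sup\emptyset=0$. The process $\eta$ is adapted, nondecreasing and c\`adl\`ag, with $\eta_t=y$ and $\eta\le m$. If $\alpha>0$ and $h_n/2<h$, then $r_n\le(2Kh/L^2)^\alpha$ by \eqref{eq:fail}. So $(u,\eta)$ is a perturbation of order $\alpha$.

We have $Y_{h_n}=r_n$ on $A_n$ and $Y_{h_n}\le r_{n+1}$ off $A_n$. Also $\Pb(A_n)=1/2$ and $N_h=\sigma_*(B_{t+h}-B_t)$. By \eqref{eq:fail} and \eqref{eq:lac},
\begin{gather*}
\E\Gamma_q(Y_{h_n})\le\big(\tfrac K2+o(1)\big)d_n^2,\qquad \E\Delta_q(Y_{h_n})^2=\big(\tfrac12+o(1)\big)d_n^2,\\
\E[N_{h_n}\Delta_q(Y_{h_n})]=-|\sigma_*d_n|\sqrt{\frac{h_n}{4\pi}}+o(d_n^2).
\end{gather*}
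Lemmas~\ref{lem:var}(b) and~\ref{lem:smooth} now yield
\[
\limsup_{n\to\infty}\frac{J_{h_n}-V(q)}{h_n}\le\frac1{L^2}\Big(\frac{3K}4+\gamma-\frac{\gamma|\sigma_*|L}{\sqrt\pi}\Big).
\]
This is negative for large $L$, which contradicts the equilibrium property at $q$.
\end{proof}

Together, the two theorems give the characterization.

\begin{corollary}\label{cor:iff}
Let Assumptions~\ref{as:coef} and~\ref{as:law} hold. For $\alpha>1/2$, a law is an equilibrium of order $\alpha$ if and only if (H1)--(H3) hold. If $V,c\in C^{2,1,0}$ and (N) holds on $\Qc_T$, then it is an equilibrium of order $\alpha\le1/2$ if and only if (H1)--(H3) hold and \eqref{eq:F} holds wherever $g_x\ne0$.
\end{corollary}

\begin{remark}
The system of LLZ also contains two linear equations for $g$. In integrated form these are $\E g(Q_h)=g(q)$ along the law and \eqref{eq:jump}, which hold for every law. Likewise, for an equilibrium with $V,c\in C^{2,1,0}$, \eqref{eq:argmin} holds wherever the law does not jump. At such a point the feedback $\Pi$, if continuous there, minimizes $H$.
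\end{remark}

The next result shows that Corollary~\ref{cor:classical} is optimal, and that different orders in $[0,1/2]$ define different notions of equilibrium.

\begin{proposition}\label{prop:sharp}
For each $p>1$ there are a model and a law that satisfy the hypotheses of Corollary~\ref{cor:classical}, such that the law is an equilibrium of order $\alpha$ if and only if $\alpha>1/(2p)$.
\end{proposition}

\begin{proof}
Take $T=m=1$, $\sigma=1$, $\mu=y-y^p$ and $\ell=2t+y^{2p}+p(1-t)y^{p-1}$. The law that never intervenes has
\[
g=x+(1-t)(y-y^p),\qquad V=g+\gamma(1-t),\qquad H=0,\qquad \Lambda=t+y^{2p}.
\]
Thus (H1) and (H2) hold, and so does (H3) because $\ell\ge2$ at $t=1$. Where $\Lambda>0$, \eqref{eq:F} holds for all $\alpha$. At $t=y=0$ we have $g_x=g_y=1$, $\Delta_q(r)=-r^p$ and $\Gamma_q(r)=r^{2p+1}/(2p+1)$. There \eqref{eq:F} holds exactly when $\alpha>1/(2p)$. Apply Corollary~\ref{cor:iff}.
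\end{proof}

\section{Reinsurance Application}\label{sec:re}
\subsection{Insurance Model Specification}

We take the model solved in Section 5 of LLZ. Here $U=[0,1]$ and
\[
\dd X_s=\big(a_L-\lambda(\xi_s)\pi_s-bX_s\big)\dd s+\sigma_H\pi_s\dd B_s-\dd\xi_s,\qquad \lambda(y)=\lambda_0+\lambda_1y .
\]
In their notation, $\lambda_0=a_L-a_H-\alpha_2m$ and $\lambda_1=\alpha_2$. We assume $b,\sigma_H,\lambda_0>0$ and $\lambda_1\ge0$. The premium $\ell=\ell(t,y)$ is of class $C^1$ on $[0,T]\times[0,m]$ and need not be affine in $y$.

Let $\beta(t)=e^{-b(T-t)}$. The solution with frozen coverage, computed in LLZ, is
\begin{gather*}
u^0(t,y)=\min\Big\{\frac{\lambda(y)}{2\gamma\sigma_H^2\beta(t)},1\Big\},\qquad g^0=\beta(t)x+\int_t^T\beta(s)\big(a_L-\lambda(y)u^0(s,y)\big)\dd s,\\
V^0=g^0+\gamma\sigma_H^2\int_t^T\beta(s)^2u^0(s,y)^2\dd s .
\end{gather*}
Put $H^0(u)=\Ac^uV^0+\gamma\sigma_H^2\beta^2u^2$. Since $u^0$ minimizes $-\beta\lambda u+\gamma\sigma_H^2\beta^2u^2$ over $[0,1]$,
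\begin{equation}\label{eq:H0}
H^0(u^0)=0,\qquad H^0(u)\ge\gamma\sigma_H^2\beta^2(u-u^0)^2,\qquad \Ac^ug^0=-\beta\lambda(u-u^0).
\end{equation}
The marginal effects of a purchase are
\begin{align*}
\Phi(t,y)&=\ell-V^0_x+V^0_y=\ell(t,y)-\beta(t)-\lambda_1\int_t^T\beta u^0\dd s,\\
\Psi(t,y)&=g^0_y-g^0_x=-\beta(t)-\int_t^T\beta\,\partial_y(\lambda u^0)\dd s .
\end{align*}
For each $y$, the two branches of $u^0$ meet at no more than one time. Hence $\Phi$ is $C^1$, and $\Psi$ is continuous and Lipschitz in $t$. Also $\Psi\le-\beta$. If $\xi$ is deterministic and $\pi_s=u^0(s,\xi_s)$, then $\Var X_T=\sigma_H^2\int_t^T\beta^2\pi_s^2\dd s$, and It\^o's formula gives
\begin{equation}\label{eq:det}
J=V^0(q)+\int_y^{\xi_T}\Phi(\tau(a),a)\dd a,\qquad \E X_T=g^0(q)+\int_y^{\xi_T}\Psi(\tau(a),a)\dd a .
\end{equation}
This is the level-by-level decomposition familiar from irreversible investment; see \citet{BK}.

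\begin{assumption}[Falling boundary]\label{as:fall}
We have $\Phi_y>0$ and $\Phi(T,0)\ge0$. The function $k(t)=\inf\{y\in[0,m]:\Phi(t,y)>0\}$, with $\inf\emptyset=m$, is nonincreasing and $k(0)>0$. Finally, $\int_y^{k(t)}\Phi_t(t,a)\dd a\ge0$ for $y\le k(t)$.
\end{assumption}

These conditions parallel those of Theorem 5.1 in LLZ. They hold for the premium $\ell=\beta(t)+y$ of their Section 5.4 when $0<\lambda_1^2T<2\gamma\sigma_H^2$. Indeed, in that case $\Phi_t>0$, $\Phi(T,y)=y$ and $\Phi_y\ge1-\lambda_1^2T/(2\gamma\sigma_H^2)$.

\begin{assumption}[Rising boundary]\label{as:rise}
We have $\Phi(T,\cdot)\le0$. There are $\eps>0$ and a continuous, strictly increasing $\vartheta:[0,m]\to[0,T]$ such that $(t-\vartheta(y))\Phi_t(t,y)\ge\eps(t-\vartheta(y))^2$.
\end{assumption}

An example is $\Phi=\eps[(t-Ty/m)^2-T^2]$, for which the premium is positive when $\eps$ is small.

\subsection{Equilibrium Characterization}

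\begin{theorem}\label{thm:re}
Let the regular feedback be $u^0$.
\begin{itemize}
\item[(1)] Under Assumption~\ref{as:fall}, consider the law of LLZ, which raises the coverage at once to $y\vee k(t)$ and never buys again. It is an equilibrium of order $\alpha$ if and only if $\alpha>1/2$. A profitable perturbation of order $1/2$ exists at every point with $y=k(t)\in(0,m)$.
\item[(2)] Under Assumption~\ref{as:rise}, the law that buys each level $a>y$ at time $t\vee\vartheta(a)$ is an equilibrium of order $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Both rules satisfy (L1) and (L2), by monotonicity of $k$ and of $\vartheta$.

\textbf{Step 1. The falling boundary.}
By \eqref{eq:det}, the functions of the law are
\[
V^*=V^0+\int_y^m\min\{\Phi(t,a),0\}\dd a,\qquad g^*=g^0+\int_y^{y\vee k(t)}\Psi(t,a)\dd a .
\]
Since $\Phi_y$ is bounded away from $0$, $k$ is Lipschitz. So Assumption~\ref{as:law} holds, with $g_x^*=\beta$. As $\Phi(t,\cdot)$ has at most one zero, $V^*\in C^{2,1,0}$, and
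\[
H(q,u)=H^0(u)+\int_y^{y\vee k(t)}\Phi_t(t,a)\dd a\ge0,\qquad \Gamma_q(r)=\int_y^{y+r}\Phi(t,a)^+\dd a\ge0 .
\]
Condition (H3) follows from $\ell(T,\cdot)-1=\Phi(T,\cdot)\ge0$. Theorem~\ref{thm:suff} therefore gives every order $\alpha>1/2$.

Since $k(0)>0=k(T)$, there are points with $y=k(t)\in(0,m)$. At such a point $\Gamma_q(r)=O(r^2)$ and $|\Delta_q(r)|\ge\beta(t)r$, so (F$_{1/2}$) fails. Moreover $H(q,u^0)=0$ and $\sigma_Hu^0\beta>0$. Step 4 in the proof of Theorem~\ref{thm:nec} provides the perturbation.

\textbf{Step 2. The rising boundary.}
Now \eqref{eq:det} holds with $\tau(a)=t\vee\vartheta(a)$ and $\xi_T=m$. Hence Assumption~\ref{as:law} holds, $V\in C^{2,1,0}$, and $H=H^0+\int_y^m\Phi_t(t,a)^+\dd a\ge0$. Condition (H3) follows from $\Phi(T,\cdot)\le0$. With $d(a)=(\vartheta(a)-t)^+$,
\begin{align*}
\Gamma_q(r)&=\int_y^{y+r}\big[\Phi(t,a)-\Phi(t+d(a),a)\big]\dd a\ge\frac\eps2\int_y^{y+r}d(a)^2\dd a,\\
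|\Delta_q(r)|&\le\int_y^{y+r}\big|\Psi(t,a)-\Psi(t+d(a),a)\big|\dd a\le C\int_y^{y+r}d(a)\dd a .
\end{align*}
Thus (H1) holds, and $\Delta_q(r)^2\le C'r\,\Gamma_q(r)$ by the Cauchy--Schwarz inequality. This gives (F$_0$), and Theorem~\ref{thm:suff}(2) applies.
\end{proof}

\begin{remark}
On either boundary the insurer is indifferent to a marginal purchase. On a falling boundary the extra cover would otherwise never be bought, so buying it after a loss is an almost free hedge. On a rising boundary it would have been bought shortly afterwards in any case, and it hedges almost nothing.
\end{remark}

\subsection{Nonexistence at the Threshold}

One might hope to restore equilibrium by letting the boundary depend on $x$. Let $\mathcal C$ be the class of laws with the following properties:
\begin{itemize}
\item $V$ and $g$ are continuous on $\Qc$ and locally Lipschitz on $\Qc_T$;
\item $V_x,V_y,g_x$ exist and are bounded and uniformly continuous on $\Qc$;
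\item $V_x$ and $g_x$ are Lipschitz in $x$, uniformly in $(t,y)$.
\end{itemize}
Both laws of Theorem~\ref{thm:re} belong to $\mathcal C$. No form is prescribed for the feedback or the action region.

\begin{theorem}\label{thm:none}
Under Assumption~\ref{as:fall}, no law in $\mathcal C$ is an equilibrium of order $\alpha\le1/2$.
\end{theorem}

\begin{proof}
Let a law in $\mathcal C$ be an equilibrium of order $1$, so that (H1)--(H3) hold. Fix $t_0$ with $0<k(t_0)<m$. We claim that
\begin{equation}\label{eq:same}
(V,g)=(V^0,g^0)\quad\text{on }\R\times[t_0,T]\times[y_0,m]\quad\text{for every }y_0\in(k(t_0),m).
\end{equation}
By continuity, $(V,g)=(V^*,g^*)$ then holds on $\R\times[t_0,T]\times[k(t_0),m]$. A perturbation at $(x,t_0,k(t_0))$ never leaves this set. By \eqref{eq:total}, the perturbation of Theorem~\ref{thm:re}(1) is therefore profitable against the given law too. It remains to prove \eqref{eq:same}.

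\textbf{Step 1. We set up a backward induction.}
There is $\eps\in(0,1)$ with $\Phi\ge2\eps$ on $[t_0,T]\times[y_0,m]$. By (H3), no purchase is made at time $T$ from levels $y\ge y_0$, so \eqref{eq:same} holds at $T$. Let $t_1\in[t_0,T]$ be the smallest time from which on it holds, and suppose that $t_1>t_0$. At time $t_1$ we have $\Lambda=\Phi$ and $V_x=\beta$ for $y\ge y_0$. By uniform continuity, there is $t_2\in(t_0,t_1)$ such that
\[
\Lambda\ge\eps,\qquad V_x\ge\beta/2\qquad\text{on }\R\times[t_2,t_1]\times[y_0,m].
\]
Fix $y\in[y_0,m]$ and work on the strip $\R\times(t_2,t_1)$.

\textbf{Step 2. We derive equations that hold almost everywhere.}
For $\varphi=V(\cdot,\cdot,y)$ and $\varphi=g(\cdot,\cdot,y)$, the weak derivatives $\varphi_t,\varphi_{xx}$ are locally bounded. At a Lebesgue point of these derivatives, $\varphi$ has the Taylor expansion required in \eqref{eq:taylor}. Indeed, the parabolic rescalings of $\varphi$ minus its tangent line are locally equi-Lipschitz, and any limit has the corresponding constant derivatives, so it is the Taylor polynomial. Let $q$ be such a point for both functions.

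Constant controls, \eqref{eq:taylor} and Lemma~\ref{lem:visc} give $H(q,\cdot)\ge0$. Since $\Lambda\ge\eps$, the law does not jump at $q$. For its pair $(u,\eta)$, Lemma~\ref{lem:var}(c) and \eqref{eq:strict} give $\E Y_h=o(h)$. In the relations $R_h\le o(h)$ and $\E g(Q_h)=g(q)$ we may thus drop $C_h$ and replace $Q_h$ by $[Z_{t+h},t+h,y]$, with error $o(h)$. Let $\nu$ be a weak limit point of the probability measures $h^{-1}\int_t^{t+h}\Pb(u_s\in\cdot)\dd s$ on $[0,1]$. By \eqref{eq:taylor},
\begin{equation}\label{eq:nu}
H(q,\cdot)=0\ \text{ on the support of }\nu,\qquad \int\Ac^ug(q)\,\nu(\mathrm du)=0 .
\end{equation}

\textbf{Step 3. We estimate the differences.}
Regard $v=V-V^0$ and $\psi=g-g^0$ as functions of $w=\beta(t)x$ and $t$. In these variables, with $a(u)=\frac12\sigma_H^2\beta^2u^2$,
\[
\Ac^u=\partial_t+\beta(a_L-\lambda u)\partial_w+a(u)\partial_{ww},\qquad H=H^0+\Ac^uv+2\gamma a(u)(2\psi_w+\psi_w^2).
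\]
Put $P=|v_w|+|\psi_w|$. The positive constants $C$ and $c_1$ below do not depend on $q$ and may change from line to line.

Let $\hat u$ lie in the support of $\nu$, so that $\hat u$ minimizes $H$. Since $V_{xx}$ and $g_x$ are bounded, $\partial_uH\le-\lambda_0\beta/2+Cu$. Hence $a(\hat u)\ge c_1$. Clearly also $a(u^0)\ge c_1$. From $H(\hat u)\le H(u^0)$ and \eqref{eq:H0},
\[
c_1|\hat u-u^0|^2\le(H-H^0)(u^0)-(H-H^0)(\hat u)\le C|\hat u-u^0|\,(P+|v_{ww}|),
\]
so $|\hat u-u^0|\le C(P+|v_{ww}|)$. The relations $H(\hat u)=0\le H^0(\hat u)$ and $H(u^0)\ge0=H^0(u^0)$ give
\begin{equation}\label{eq:v}
v_t+a(\hat u)v_{ww}\le CP,\qquad v_t+a(u^0)v_{ww}\ge-CP .
\end{equation}
With $\bar a=\int a\dd\nu\ge c_1$, the last identities in \eqref{eq:H0} and \eqref{eq:nu} give
\begin{equation}\label{eq:psi}
|\psi_t+\bar a\psi_{ww}|\le C(P+|v_{ww}|).
\end{equation}
In particular $|v_t|\le C(P+|v_{ww}|)$, and $v_t,\psi_t$ are bounded. Use the first inequality in \eqref{eq:v} where $v_{ww}\ge0$ and the second elsewhere. Young's inequality then gives, almost everywhere,
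\begin{equation}\label{eq:energy}
v_tv_{ww}+|v_tv_w|\le-c_1v_{ww}^2+CP^2,\qquad \psi_t\psi_{ww}+|\psi_t\psi_w|\le C(P^2+v_{ww}^2).
\end{equation}

\textbf{Step 4. We conclude by an energy estimate.}
For $\varphi\in\{v,\psi\}$ let $I_\varphi(t)=\frac12\int_\R\varphi_w^2e^{-|w|}\dd w$. Mollifying in $w$ and integrating by parts shows that $I_\varphi$ is Lipschitz on $[t_2,t_1]$, with
\[
-I_\varphi'=\int_\R\varphi_t\big(\varphi_{ww}-\operatorname{sgn}(w)\varphi_w\big)e^{-|w|}\dd w\quad\text{a.e.}
\]
By \eqref{eq:energy}, $I=KI_v+I_\psi$ satisfies $-I'\le CI$ when the constant $K$ is large. Since $I(t_1)=0$, Gronwall's inequality gives $v_w=\psi_w=0$ on the strip. Then $v_t=\psi_t=0$ by \eqref{eq:v} and \eqref{eq:psi}, so $v=\psi=0$. As $y\in[y_0,m]$ was arbitrary, this contradicts the minimality of $t_1$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:visc}}\label{app}

We use the following standard fact. Let $Z$ be a scalar diffusion, possibly degenerate, whose coefficients are continuous and uniformly Lipschitz in space, and let $\Ac$ be its space-time generator. If $\phi$ and $F$ are bounded and continuous on $\R\times[s_0,s_1]$, and $\Ac\phi+F\ge0$ on $\R\times(s_0,s_1)$ in the viscosity sense of (H2), then for each starting point
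\begin{equation}\label{eq:FK}
\phi(Z_{s_0},s_0)\le\E\Big[\phi(Z_{s_1},s_1)+\int_{s_0}^{s_1}F(Z_s,s)\dd s\Big].
\end{equation}
Indeed, the right side is a bounded viscosity solution by the Feynman--Kac formula, and the comparison principle applies. See \citet[Sections 3.8 and 6.5]{PR} and \citet[Section 8]{CIL}.

\begin{proof}[Proof of Lemma~\ref{lem:visc}]
\textbf{Step 1. We reduce to bounded functions.}
Restrict time to $[t,\bar t\,]$ with $t<\bar t<T$. Use the coordinates $[z',s,a]$ and write $d=|z'-z|$. Take $K>\sup_{d\le3}|V|$. Choose smooth functions $\chi_0,\chi_1,\chi_2$ of $z'$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\chi_0$ has compact support and equals $1$ for $d\le3$;
\item $\chi_1=0$ for $d\le1/2$ and $\chi_1=1$ for $d\ge1$;
\item $\chi_2=0$ for $d\le1$ and $\chi_2=1$ for $d\ge2$.
\end{itemize}
Let $\tilde V=\max\{V-2K\chi_2,-K\}$ for $d\le3$ and $\tilde V=-K$ elsewhere. Put
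\[
\tilde f=\chi_0\,(f+2K|\Ac^u\chi_2|),\qquad \tilde\ell=\chi_0\,(\ell+\chi_1\ell^-).
\]
These three functions are bounded and continuous, and they agree with $V,f,\ell$ for $d\le1/2$.

They satisfy (H2), because $\tilde f\ge0$ and a maximum of subsolutions is a subsolution. They also satisfy (H1). For $d\le1$ this follows from $\tilde V=V$ and $\tilde\ell\ge\ell$. For $1\le d\le3$ we have $\tilde\ell=\ell^+$, so both entries of the maximum satisfy it. For $d\ge3$, $\tilde V$ is constant and $\tilde\ell\ge0$.

\textbf{Step 2. We approximate the controls.}
Fix $h\le\bar t-t$. There are partitions $(s_i^n)$ of $[t,t+h]$ with mesh tending to $0$, and adapted $U$-valued step processes $u^n$ on them, such that $u^n\to u$ in $\mathrm ds\otimes\mathrm d\Pb$-measure \citep[Section 3.2]{Kr}. Let $\eta^n=\eta_{s_i^n-}$ on $[s_i^n,s_{i+1}^n)$, with a last jump to $\eta_{(t+h)-}$ at time $t+h$. Denote the corresponding state and purchase times by $Z^n$ and $\tau^n$. Apply \eqref{eq:FK} conditionally on each interval, and (H1) at each partition point. This gives
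\begin{align*}
V(q)\le\E\Big[&\tilde V[Z^n_{t+h},t+h,\eta_{(t+h)-}]+\int_y^{\eta_{(t+h)-}}\tilde\ell[Z^n_{\tau^n(a)},\tau^n(a),a]\dd a\\
&+\int_t^{t+h}\tilde f([Z_s^n,s,\eta^n_s],u^n_s)\dd s\Big].
\end{align*}
We have $\eta^n_s\to\eta_s$ for almost every $s$, and $\tau^n(a)\to\tau(a)$ for $y<a<\eta_{(t+h)-}$. By Assumption~\ref{as:coef}, dominated convergence and Gronwall's inequality, $\E\sup_s|Z^n_s-Z_s|^2\to0$. Bounded convergence gives the same inequality without the index $n$.

\textbf{Step 3. We conclude.}
The tildes can be removed on $\Omega_h^{1/2}$. Since $Y_h\to0$, the last integrand can be replaced by $f(q,u_s)$. Both changes cost $o(h)$, so $R_h\ge-o(h)$.

The argument used only continuity, quadratic growth of $V$ and $\ell$, nonnegativity of $f$, (H1) and (H2). If $V_x$ and $V_y$ are continuous, then $\Lambda\ge0$, and (H1) remains true with $\ell$ replaced by $\ell-(\Lambda\wedge1)$. Applying the argument to this cost proves \eqref{eq:strict}.
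\end{proof}

\end{document}
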